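# Unavoidable Flips in the Causal Order of Linear, Non-Gaussian Models

Claude

*Autonomous unpublished manuscript*

In linear Gaussian models, a consistent discovery algorithm can be forced to "flip": as the sample grows, it orients an edge one way with high probability, then the other way, and then back again [Kelly and Mayo-Wilson, 2010]. Genin and Mayo-Wilson [2020] showed that in linear, non-Gaussian acyclic models (LiNGAMs) this behavior is avoidable. The orientation of each edge can be learned *progressively*, so that the chance of a correct verdict never falls by more than a chosen tolerance. Their methods, however, may decline to orient a pair of variables. The standard LiNGAM algorithms instead report a complete causal order [Shimizu et al., 2006, 2011]. We ask whether a method that reports a causal order can also avoid flipping.

The main result of this paper is that, in general, it cannot, and we determine how many flips are necessary. Causal orders can be learned with progress on every edge, for every tolerance, *if and only if there are at most five variables*. With $d$ variables, every consistent method can be made to swing its chance of correctly orienting a single edge between $\epsilon$ and $1-\epsilon$ on the order of $\log d$ times, and some method never does worse. For small $\epsilon$, the optimal number of flips is

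$$(2+o(1))\,\frac{\log d}{\log(1/\epsilon)}+O(1).$$

The lower bounds hold even if the noise distribution is known and the method is randomized.

Genin and Mayo-Wilson left open whether the algorithms in current use are progressive. Our result answers this for the orders that those algorithms report. On six or more variables, any such algorithm is either inconsistent or fails to be progressive at every tolerance below $1/6$. No better score or independence test can repair this.

Earlier flipping theorems concern model classes in which orientation is itself statistically undecidable, namely Gaussian models [Kelly and Mayo-Wilson, 2010] and LiNGAMs with latent confounders [Genin, 2021]. The general theory behind them treats questions whose answers are mutually exclusive [Genin, 2018, Genin and Mayo-Wilson, 2024, Boeken et al., 2026], whereas one model may have many correct causal orders. In our setting there are no confounders and every orientation is decidable. The flips arise from requiring the verdicts on different pairs to be both complete and transitive.

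The proofs reduce the statistical problem to a finite game, in which one maintains a random order of a growing graph. Maintaining such an order is a classical algorithmic problem [Haeupler et al., 2012], though there the objective is running time. Our lower bounds draw on the dimension theory of partial orders [Dushnik and Miller, 1941, Brightwell and Scheinerman, 1992]. Our upper bound uses the minimax theorem to pass to a Bayesian problem, a device familiar from online learning [Abernethy et al., 2009, Bubeck et al., 2015].

## 1 Background: LiNGAMs and Causal Orders

A **linear causal model** $M$ in $d$ variables is given by equations $\mathbf X=B\mathbf X+\mathbf e$, where the coordinates of $\mathbf e$ are mutually independent. Its graph $G(M)$ contains $i\to j$ when $B_{ji}\neq0$, and is required to be a directed acyclic graph (DAG). The model is a **LiNGAM** if no coordinate of $\mathbf e$ is Gaussian. Write $P_M$ for the law of $\mathbf X$.

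Fix $c>0$. Following Genin and Mayo-Wilson [2020], let $\mathrm{LNG}_d^c$ be the set of LiNGAMs for which $P_M$ is absolutely continuous and all $|B_{ij}|\le c$. Every model below belongs to this set. If $\nu$ is an absolutely continuous, non-Gaussian law on $\mathbb R$, let $\mathrm{LNG}_d^c(\nu)$ be the subset in which every noise term has law $\nu$.

Throughout, $d\ge2$ and $m=\binom d2$. We identify a DAG with its set of edges. Two vertices are **unrelated** in $G$ if no directed path leads from either to the other. An **order** is a linear order of $\{1,\dots,d\}$. It **extends** $G$ if $i$ precedes $j$ for every edge $i\to j$ of $G$.

We need one statistical fact about LiNGAMs. It is the sequential form of Theorems 2.3 and 4.1 in Genin and Mayo-Wilson [2020].

**Theorem 1.1** (Genin and Mayo-Wilson)**.** *Suppose that $M,M_1,M_2,\ldots\in\mathrm{LNG}_d^c$ and that $P_{M_n}$ converges weakly to $P_M$. Then every edge of $G(M)$ belongs to $G(M_n)$ for all large $n$.*

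We also need a classical fact about partial orders [Hiraguchi, 1951; see also Trotter, 1992].

**Theorem 1.2** (Hiraguchi)**.** *Every partial order on $d\ge4$ points is the intersection of at most $\lfloor d/2\rfloor$ linear orders.*

Applied to the ancestor relation, this shows that every DAG on at most five vertices has two extensions, possibly equal, that disagree on every unrelated pair. For $d<4$, add isolated vertices and then delete them.

## 2 Progressiveness and Flips: Methods That Never Abstain

An **ordering method** is a sequence $\lambda=\langle\lambda_n\rangle$ of measurable maps, where $\lambda_n$ takes $n$ iid observations and an independent random seed, and returns an order. Genin and Mayo-Wilson do not use a seed, but a method that cannot abstain should be allowed to guess. They also require decision regions to have boundaries of Lebesgue measure zero. The methods we construct meet that requirement for every value of the seed, and our lower bounds do not assume it.

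Let $P_M^n$ denote probability over the sample and the seed. Say that $\lambda$ is **consistent** if $P_M^n(\lambda_n\text{ extends }G(M))\to1$ for every $M$. Define

$$p_n^M(i,j)=P_M^n(i\text{ precedes }j\text{ in }\lambda_n).$$

When $i\to j\in G(M)$, this is the chance of orienting that edge correctly.

Say that a consistent ordering method is $\alpha$-**progressive** if

$$p_{n_1}^M(i,j)-p_{n_2}^M(i,j)<\alpha$$

for every $M$, every edge $i\to j$ of $G(M)$, and all $n_1<n_2$. This is the criterion of Genin [2018], applied to each of the orientation questions shown to be decidable by Genin and Mayo-Wilson [2020].

For $0<\epsilon<1/2$, say that $\lambda$ makes $k$ $\epsilon$-**flips** on an edge $i\to j$ of $G(M)$ if there are sample sizes $n_0<\dots<n_k$ at which $p_n^M(i,j)$ is alternately below $\epsilon$ and above $1-\epsilon$, starting with either. Let $F(d,\epsilon)$ be the least $k$ such that some consistent ordering method makes at most $k$ $\epsilon$-flips on every edge of every model in $\mathrm{LNG}_d^c$.

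**Example 1:** Having to guess is not in itself an obstacle to progress. With two variables, a method can toss a coin until the direction becomes clear. With three, it matters how one guesses. Suppose a method reports the order $1,2,3$ until the data refute it, and the data then reveal the edge $3\to1$. At least one of the verdicts "$1$ before $2$" and "$2$ before $3$" must now have chance at most about $1/2$. If the model also contains a much weaker edge agreeing with that verdict, the chance of orienting that edge correctly has fallen by about $1/2$ or more. The issue is whether better guessing can prevent such losses. □

## 3 Methods and Strategies: Reduction to a Finite Game

A **history** is a sequence $h=(G_0,\dots,G_k)$ of DAGs with $\varnothing=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_k$. Necessarily $k\le m$, so there are finitely many histories. Write $h_t=(G_0,\dots,G_t)$, and write $h\preceq h'$ when $h$ is an initial segment of $h'$.

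A **strategy** $\sigma$ assigns to each history $h$ a probability distribution $\sigma(h)$ on the orders extending the last graph of $h$. Let $\sigma_{ij}(h)$ be the probability, under $\sigma(h)$, that $i$ precedes $j$.

The next two lemmas show that methods and strategies can imitate each other. Closeness of distributions is measured in total variation. The first lemma uses the perturbation argument of Kelly and Mayo-Wilson [2010].

**Lemma 3.1.** *Suppose that $\lambda$ is consistent on $\mathrm{LNG}_d^c(\nu)$, and let $0<\eta<1$. There is a strategy $\sigma$ with the following property. For every history $h=(G_0,\dots,G_k)$, there are a model $M\in\mathrm{LNG}_d^c(\nu)$ with $G(M)=G_k$ and sample sizes $n_0<\dots<n_k$ such that, for each $t$, the law of $\lambda_{n_t}$ under $M$ is within $\eta$ of $\sigma(h_t)$.*

*Proof of Lemma 3.1.* Let $f$ be the density of $\nu^d$. Since $\det(I-B)=1$, the model with coefficients $B$ has density $f((I-B)x)$. This depends continuously on $B$ in $L^1$, as one sees by approximating $f$ with continuous functions of compact support.

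Let $\eta'=\eta/(m+1)$. By recursion, we assign to each history $h$ a model $M_h$, whose graph is the last graph of $h$, and a sample size $n_h$. The history $(\varnothing)$ receives the model with $B=0$. If $h'$ results from appending $G$ to $h$, obtain $M_{h'}$ from $M_h$ by giving the new edges of $G$ nonzero coefficients of size at most $c$. Take them so small that the laws of $n_h$ observations under the two models are within $\eta'$.

Once $M_h$ is defined, use consistency to choose $n_h$, larger than the sample sizes of the proper initial segments of $h$, so that $\lambda_{n_h}$ extends $G(M_h)$ with probability at least $1-\eta'$ under $M_h$. Let $\sigma(h)$ be the law of $\lambda_{n_h}$ conditional on that event.

Given $h$, take $M=M_h$ and $n_t=n_{h_t}$. At sample size $n_t$, each of the $k-t$ later perturbations changes the law of the output by at most $\eta'$. Conditioning changes it by at most another $\eta'$. The total is at most $\eta$. □

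**Lemma 3.2.** *For every strategy $\sigma$ and every $\eta>0$, there is a consistent ordering method $\lambda$ with the following property. For every $M$, there are random histories $H_1\preceq H_2\preceq\cdots$, made up of subgraphs of $G(M)$, such that, for every $n$, the law of $\lambda_n$ under $M$ is within $\eta$ of the mixture $\mathbb E\,\sigma(H_n)$.*

*Proof of Lemma 3.2.* Enumerate the lower orthants of $\mathbb R^d$ with rational corners as $Q_1,Q_2,\dots$. For a possible edge $e$ and a sequence $v\in[0,1]^{\mathbb N}$, define

$$\delta_e(v)=\inf\Big\{\sum_{\ell\ge1}2^{-\ell}\,|v_\ell-P_{M'}(Q_\ell)|\;:\;M'\in\mathrm{LNG}_d^c,\ e\notin G(M')\Big\}.$$

Let $v^M=\langle P_M(Q_\ell)\rangle_\ell$. Convergence of distribution functions to that of $P_M$ at all rational points implies weak convergence. So, by Theorem 1.1,

$$\delta_e(v^M)>0\quad\text{if and only if}\quad e\in G(M).\tag{1}$$

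Given $n$ observations, let $\hat v_\ell$ be the empirical frequency of $Q_\ell$ for $\ell\le n$, and zero for $\ell>n$. By the triangle inequality,

$$\mathbb E\,|\delta_e(\hat v)-\delta_e(v^M)|\le\frac1{2\sqrt n}+2^{-n}\le\frac1{\sqrt n}.\tag{2}$$

Use the seed to draw $U$ uniformly from $[0,1]$, and put

$$\Gamma_t(v)=\{e:\delta_e(v)>2^{-t-U}\},\qquad T_n=\Big\lfloor\log_2\Big(1+\frac{\eta\,n^{1/4}}{6d^2}\Big)\Big\rfloor.$$

Let $\hat H_n$ be the sequence $\varnothing,\Gamma_1(\hat v),\dots,\Gamma_{T_n}(\hat v)$ with repetitions deleted. If $\hat H_n$ is a history, $\lambda_n$ draws an order from $\sigma(\hat H_n)$. Otherwise it returns a fixed order. For each value of the seed, the output depends only on which of finitely many orthants contain the observations, so the decision boundaries have measure zero.

Define $H_n$ in the same way, with $v^M$ in place of $\hat v$ and the same $U$ for all $n$. By (1), $H_n$ is a history of subgraphs of $G(M)$. Since $T_n$ is nondecreasing, $H_n\preceq H_{n+1}$.

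The sequences $\hat H_n$ and $H_n$ can differ only if, for some $e$ and some $1\le t\le T_n$, the threshold $2^{-t-U}$ lies between $\delta_e(\hat v)$ and $\delta_e(v^M)$. That threshold is independent of the sample and has density at most $2^{t+1}/\ln2$. Hence, by (2),

$$P_M^n(\hat H_n\ne H_n)\le\frac{d^2}{\sqrt n}\sum_{t=1}^{T_n}\frac{2^{t+1}}{\ln 2}\le\frac{6d^2(2^{T_n}-1)}{\sqrt n}\le\eta\,n^{-1/4}.$$

This gives the required approximation. It also gives consistency, because $T_n\to\infty$, and so by (1) the last graph of $H_n$ is $G(M)$ for all large $n$. □

## 4 Main Result

We prove the following two theorems.

**Theorem 4.1.** *There are $\alpha$-progressive ordering methods for every $\alpha>0$ if and only if $d\le5$. Moreover, for any integer $g\ge3$, no ordering method is $\alpha$-progressive in either of these cases:*

1. *$d\ge2g$ and $\alpha<\frac12-\frac1g$;*
2. *$d\ge2g^2$ and $\alpha<1-\frac2g$.*

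**Theorem 4.2.** *Let $0<\epsilon<1/2$. For every $\gamma$ with $2\epsilon<\gamma<1$,*

$$F(d,\epsilon)\le\frac{\gamma}{\gamma-2\epsilon}\left(\frac{\log\binom d2}{\log(1/\gamma)}+\frac1{1-\gamma}\right).\tag{3}$$

*For every positive integer $s$ such that $r=2^s+1$ satisfies $\epsilon r^2>12s$,*

$$F(d,\epsilon)\ge\Big(1-\frac{12s}{\epsilon r^2}\Big)\Big(\frac{\log(d/2)}{\log r}-2\Big)-1.\tag{4}$$

The negative parts of both theorems require only that the method be consistent on $\mathrm{LNG}_d^c(\nu)$ for a single $\nu$, and the offending models lie in that set.

**Corollary 4.1.** *For each fixed $\epsilon\in(0,1/2)$, $F(d,\epsilon)=\Theta(\log d)$ as $d\to\infty$. As $\epsilon\to0$,*

$$F(d,\epsilon)=(2+o(1))\frac{\log d}{\log(1/\epsilon)}+O(1),$$

*where both error terms are uniform in $d$.*

*Proof of Corollary 4.1.* For the first claim, fix any admissible $\gamma$ and $s$. For the second, let $\Lambda=\log(1/\epsilon)$. In (3), take $\gamma=\epsilon\Lambda$. Then $\gamma/(\gamma-2\epsilon)\to1$ and $\log(1/\gamma)\sim\Lambda$. In (4), take the least $s$ with $\epsilon r^2\ge12s\Lambda$. Then the first factor tends to $1$ and $\log r\sim\Lambda/2$. □

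We now turn to the theorems. All our lower bounds build histories by repeating the following step.

**Lemma 4.1.** *Let $A,A'$ be disjoint sets of vertices, and suppose that the vertices of $A\cup A'$ are pairwise unrelated in a DAG $G$. Let $G'$ result from adding some edges from $A$ to $A'$. Then $G'$ is a DAG, and two vertices of $A\cup A'$ remain unrelated unless a new edge joins them.*

*Proof of Lemma 4.1.* Consider a directed walk of positive length in $G'$ that begins and ends in $A\cup A'$. Any maximal stretch of old edges also begins and ends in $A\cup A'$, which is impossible in $G$. So the walk uses only new edges. No two of these can be consecutive, so the walk is a single new edge. A cycle would have to use a new edge, and would therefore be such a walk. □

The next lemma iterates the "standard example" of Dushnik and Miller [1941].

**Lemma 4.2.** *Suppose that $g\ge2$, $k\ge1$ and $d\ge2g^k$. For every strategy $\sigma$, there are a history $h=(G_0,\dots,G_k)$ and vertices $i,j$, unrelated in $G_k$, such that $\sigma_{ij}(h_0)\ge1/2$ and, for $1\le t\le k$,*

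$$\sigma_{ij}(h_t)\le1/g\ \text{ if $t$ is odd},\qquad\sigma_{ij}(h_t)\ge1-1/g\ \text{ if $t$ is even}.$$

*Proof of Lemma 4.2.* Begin with $g^k$ disjoint pairs, each written as $(i,j)$ so that $\sigma_{ij}(h_0)\ge1/2$. At the start of stage $t$, there will be $g^{k-t+1}$ surviving pairs, whose vertices are pairwise unrelated in $G_{t-1}$. Divide these pairs into groups of $g$.

If $t$ is odd, form $G_t$ by adding $j\to i'$ whenever $(i,j)$ and $(i',j')$ are distinct pairs in the same group. An extension of $G_t$ can put $i$ before $j$ for at most one pair in each group, since otherwise it would contain the cycle $i<j<i'<j'<i$. So each group has a pair with $\sigma_{ij}(h_t)\le1/g$. Keep one such pair from each group. If $t$ is even, do the same with the two members of each pair exchanged.

By Lemma 4.1, $G_t$ is a DAG in which the surviving vertices are pairwise unrelated. After $k$ stages, one pair remains. □

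*Proof of Theorem 4.1.* Suppose that $d\le5$. By Theorem 1.2, the last graph of any history $h$ has two extensions that disagree on every unrelated pair. Let $\sigma(h)$ choose between them with equal probability. Obtain $\lambda$ from Lemma 3.2 with $\eta<\alpha/2$.

If $i\to j\in G(M)$, then $j$ is not an ancestor of $i$ in any subgraph of $G(M)$. So $\sigma_{ij}(H_n)$ equals $1/2$ until $i$ becomes an ancestor of $j$, and equals $1$ from then on. Thus $p_n^M(i,j)$ is within $\eta$ of a nondecreasing sequence, and $\lambda$ is $\alpha$-progressive.

For the negative claims, let $\lambda$ be consistent and obtain $\sigma$ from Lemma 3.1. If $d\ge2g$, apply Lemma 4.2 with $k=1$, and append to the history the DAG $G_1\cup\{i\to j\}$. Lemma 3.1 supplies a model containing $i\to j$, and sizes $n_0<n_1$, with

$$p_{n_0}^M(i,j)-p_{n_1}^M(i,j)\ge\tfrac12-\tfrac1g-2\eta.$$

If $d\ge2g^2$, apply Lemma 4.2 with $k=2$, and append $G_2\cup\{j\to i\}$. We obtain a model containing $j\to i$, and sizes $n_1<n_2$, with

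$$p_{n_1}^M(j,i)-p_{n_2}^M(j,i)\ge1-\tfrac2g-2\eta.$$

Taking $\eta$ small proves both cases. The first case, with $g=3$, covers all $d\ge6$. □

Lemma 4.2 already forces about $\log d/\log(1/\epsilon)$ flips. It misses a factor of two because it starts with at most $d/2$ candidate pairs. The next construction starts with a number of pairs that is quadratic in $d$. It rests on a fact familiar from communication complexity: the inner product modulo two has no large zero rectangles [Kushilevitz and Nisan, 1997].

**Lemma 4.3.** *Let $s,k\ge1$ and $r=2^s+1$, and suppose that $d\ge2r^{k+1}$. For every strategy $\sigma$, there are a history $h=(G_0,\dots,G_k)$ and vertices $a,b$, unrelated in $G_k$, such that*

$$\sum_{t=1}^k w_t(a,b)\le k\theta,\qquad\theta=\frac{6s-3}{r^2},$$

*where $w_t(a,b)=\sigma_{ba}(h_t)$ for odd $t$ and $w_t(a,b)=\sigma_{ab}(h_t)$ for even $t$.*

*Proof of Lemma 4.3.* Write $S_t=w_1+\dots+w_t$, with $S_0=0$. We construct $G_t$ together with disjoint sets $A_t,B_t$ such that:

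- $|A_t|=|B_t|=(2^s-1)r^{k-t}$;
- the vertices of $A_t\cup B_t$ are pairwise unrelated in $G_t$;
- the average of $S_t$ over $A_t\times B_t$ is at most $t\theta$.

At $t=0$, any disjoint sets of the right size will do. At $t=k$, some pair in $A_k\times B_k$ is no worse than average, which proves the lemma. We describe stage $t$ for odd $t$. For even $t$, exchange the roles of the two sets.

*Adding edges.* Both $A_{t-1}$ and $B_{t-1}$ have size $(4^s-1)r^{k-t}$. Label each $a\in A_{t-1}$ by a nonzero vector $x_a\in\mathbb F_2^{2s}$, using all such vectors equally often. Label each $b\in B_{t-1}$ by a vector $y_b$ in the same manner. Call $(a,b)$ *orthogonal* if $x_a\cdot y_b=0$. For every such labeling, the fraction of orthogonal pairs is

$$\frac{2^{2s-1}-1}{2^{2s}-1}\ge\frac13.$$

Under a uniformly random labeling, all pairs are equally likely to be orthogonal. We can therefore fix a labeling for which the average of $S_{t-1}$ over orthogonal pairs is at most $(t-1)\theta$. Form $G_t$ by adding $a\to b$ for every pair that is not orthogonal. It is a DAG by Lemma 4.1.

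*Counting reversed pairs.* Fix an order extending $G_t$. For $b\in B_{t-1}$, let $W_b$ be the span of the labels of those $a\in A_{t-1}$ that come after $b$. No such $a$ has an edge to $b$, so $y_b\in W_b^\perp$. The subspaces $W_b$ form a chain, so at most one subspace of each dimension occurs among them.

If $b$ precedes $a$, then $x_a\in W_b\setminus\{0\}$ and $y_b\in W_b^\perp\setminus\{0\}$. In particular, $1\le\dim W_b\le2s-1$. For a subspace $W$ of dimension $u$, the fraction of pairs with $x_a\in W$ and $y_b\in W^\perp$ is

$$\frac{(2^u-1)(2^{2s-u}-1)}{(4^s-1)^2}\le\frac{(2^s-1)^2}{(4^s-1)^2}=\frac1{r^2}.$$

So $b$ precedes $a$ in at most a fraction $(2s-1)/r^2$ of all pairs, and hence in at most a fraction $\theta$ of the orthogonal pairs. Averaging over orders drawn from $\sigma(h_t)$ shows that the average of $w_t$ over orthogonal pairs is at most $\theta$. The average of $S_t$ over those pairs is therefore at most $t\theta$.

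*Choosing the survivors.* For a subspace $V$ of dimension $s$, let

$$A(V)=\{a\in A_{t-1}:x_a\in V\},\qquad B(V)=\{b\in B_{t-1}:y_b\in V^\perp\}.$$

Both sets have size $(2^s-1)r^{k-t}$, and every pair in $A(V)\times B(V)$ is orthogonal. An orthogonal pair lies in this product exactly when $x_a\in V\subseteq y_b^\perp$. The number of such $V$ is the number of $(s-1)$-dimensional subspaces of a $(2s-2)$-dimensional space, and so is the same for all orthogonal pairs. Hence, for some $V$, the average of $S_t$ over $A(V)\times B(V)$ is at most $t\theta$. Take these two sets as $A_t$ and $B_t$. No new edge joins two of their vertices, so Lemma 4.1 completes the stage. □

For the upper bound, we need a measure of oscillation that is convex, which the number of flips is not. For a finite sequence $q$ in $[0,1]$ and $0<\gamma<1$, define

$$V_\gamma(q)=\max\sum_{u=1}^k\big(|q_{t_u}-q_{t_{u-1}}|-(1-\gamma)\big)_+,$$

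where the maximum is over all $k\ge0$ and all $t_0\le\dots\le t_k$. This is the **truncated variation** of $q$. It is continuous and convex in $q$. Let

$$K=\frac{\log m}{\log(1/\gamma)}+\frac1{1-\gamma}.$$

The next lemma combines the relation between truncated variation and crossing numbers [Łochowski, 2017] with the upcrossing argument of Dubins [1962]. Leike and Hutter [2014] use upcrossings to study how often a learner changes its mind.

**Lemma 4.4.** *Let $q^1,\dots,q^m$ be $[0,1]$-valued martingales of finite length on one probability space. Then $\mathbb E\max_\ell V_\gamma(q^\ell)\le\gamma K$.*

*Proof of Lemma 4.4.* For $y\in[0,\gamma]$, let $N_y(q)$ be the number of passages of $q$, in either direction, between $[0,y]$ and $[y+1-\gamma,1]$. Two values at distance $z$ lie in opposite intervals for a set of $y$ of measure $(z-(1-\gamma))_+$. The time intervals in the definition of $V_\gamma$ do not overlap, so

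$$V_\gamma(q)\le\int_0^\gamma N_y(q)\,dy.$$

Now let $q$ be a martingale. By the maximal inequality for nonnegative martingales, the conditional probability of reaching the upper interval from the lower one is at most $y/(y+1-\gamma)\le\gamma$. Applying the same inequality to $1-q$, the conditional probability of the reverse passage is at most $(\gamma-y)/(1-y)\le\gamma$. Conditioning at the successive passage times gives $P(N_y(q)\ge k)\le\gamma^k$. Therefore

$$\mathbb E\max_\ell N_y(q^\ell)\le\sum_{k\ge1}\min(1,m\gamma^k)\le K.$$

Integrating over $y$ finishes the proof. □

**Lemma 4.5.** *There is a strategy $\sigma$ such that, for every history $h=(G_0,\dots,G_k)$ and all $i\ne j$,*

$$V_\gamma\big(\sigma_{ij}(h_0),\dots,\sigma_{ij}(h_k)\big)\le\gamma K.$$

*Proof of Lemma 4.5.* Let $R(\sigma,h)$ be the maximum of the left side over all pairs. Since $\sigma_{ji}=1-\sigma_{ij}$, only $m$ pairs need be considered. The strategies form a finite product of simplices, and $R$ is continuous and convex in $\sigma$. By the minimax theorem for convex–concave functions on compact convex sets [Sion, 1958],

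$$\min_\sigma\max_hR(\sigma,h)=\max_\pi\min_\sigma\mathbb E_{H\sim\pi}R(\sigma,H),$$

where $\pi$ ranges over distributions on histories. So it suffices to find a good strategy against each fixed $\pi$.

Draw $H$ from $\pi$, and then draw $L$ uniformly from the orders extending the last graph of $H$. Let $\sigma(h)$ be the conditional law of $L$ given $h\preceq H$. This is a legal choice, because $L$ extends every graph of $H$. If the condition has probability zero, make any legal choice.

Let $\mathcal F_t$ be generated by the first $t+1$ graphs of $H$, or by all of $H$ if it has fewer. For each pair $i<j$, the sequence

$$q_t^{ij}=P(i\text{ precedes }j\text{ in }L\mid\mathcal F_t),\qquad0\le t\le m,$$

is a martingale. On the event $H=h=(G_0,\dots,G_k)$, we have $q_t^{ij}=\sigma_{ij}(h_t)$ for all $t\le k$. Hence $R(\sigma,H)\le\max_{i<j}V_\gamma(q^{ij})$, and Lemma 4.4 gives $\mathbb E\,R(\sigma,H)\le\gamma K$. □

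*Proof of Theorem 4.2.* For (3), take $\sigma$ from Lemma 4.5 and obtain $\lambda$ from Lemma 3.2, with $2\eta<\gamma-2\epsilon$. Suppose that $\lambda$ makes $k$ $\epsilon$-flips on an edge $i\to j$, at sizes $n_0<\dots<n_k$. Then, for $1\le t\le k$,

$$\mathbb E\,|\sigma_{ij}(H_{n_t})-\sigma_{ij}(H_{n_{t-1}})|\ge1-2\epsilon-2\eta.$$

The histories $H_{n_t}$ are successive initial segments of $H_{n_k}$. So, by Lemma 4.5, every realization satisfies

$$\sum_{t=1}^k\big(|\sigma_{ij}(H_{n_t})-\sigma_{ij}(H_{n_{t-1}})|-(1-\gamma)\big)\le\gamma K.$$

Taking expectations gives $k(\gamma-2\epsilon-2\eta)\le\gamma K$. Thus $F(d,\epsilon)\le\gamma K/(\gamma-2\epsilon-2\eta)$ for every small $\eta$, which proves (3).

For (4), let $k=\lfloor\log(d/2)/\log r\rfloor-1$. If $k<1$, the right side of (4) is negative, so assume that $k\ge1$. Let $\lambda$ be consistent, and obtain $\sigma$ from Lemma 3.1 with $\eta=3/r^2$. Apply Lemma 4.3, and append the DAG $G_k\cup\{a\to b\}$ to the resulting history.

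Lemma 3.1 supplies a model $M$ containing $a\to b$ and sample sizes $n_1<\dots<n_k$. Put $z_t=1-p_{n_t}^M(a,b)$ for odd $t$, and $z_t=p_{n_t}^M(a,b)$ for even $t$. Then

$$\sum_{t=1}^kz_t\le k(\theta+\eta)=\frac{6sk}{r^2}.$$

So at most $6sk/(\epsilon r^2)$ indices have $z_t\ge\epsilon$. Each of them belongs to at most two of the $k-1$ consecutive pairs $(t,t+1)$. Across every other consecutive pair, $p_n^M(a,b)$ passes from below $\epsilon$ to above $1-\epsilon$, or the reverse. Hence $\lambda$ makes at least

$$k-1-\frac{12sk}{\epsilon r^2}$$

$\epsilon$-flips on $a\to b$. Since $k\ge\log(d/2)/\log r-2$, this proves (4). □

The impossibility depends on combining three demands: a verdict on every pair, transitivity of the verdicts, and progress on each edge. Genin and Mayo-Wilson [2020] give up the first. Relaxing either of the others also suffices.

**Example 2:** Let $\sigma(h)$ be uniform on the extensions of the last graph $G$ of $h$. If $G\subseteq G(M)$, the probability that the chosen order extends $G(M)$ is the number of extensions of $G(M)$ divided by the number of extensions of $G$. This ratio cannot decrease as $G$ grows. By Lemma 3.2, for every $d$ and $\alpha>0$, there is a consistent method whose chance of getting the *whole* order right never falls by $\alpha$. Yet by Theorem 4.1, for large $d$, the same method's chance of getting some *single* edge right falls from nearly one to nearly zero in some model.

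Alternatively, give up transitivity. Orient the edges of $G$ as they stand, and toss a fair coin for every other pair. The chance of orienting a true edge correctly is $1/2$ until that edge enters $G$, and $1$ afterwards. The proof of Lemma 3.2 does not use transitivity of the output. It therefore yields, for every $d$ and $\alpha>0$, a consistent method that orients every pair and is $\alpha$-progressive on each edge, but whose output may contain cycles. □

## 5 Conclusions and Future Research

Non-Gaussianity makes each orientation decidable, but a method that assembles its verdicts into a causal order must still flip. Progress on every edge is possible exactly up to five variables, and the number of unavoidable flips grows logarithmically in $d$. Consequently, the fact that one variable precedes another in nearly every replication of a study does not ensure that it will continue to do so in larger studies.

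Two limitations should be noted. First, the edge that flips in our constructions is weak, whereas in the Gaussian case it can be strong. Second, the lower bounds concern the order that an algorithm reports. They do not apply to a graph obtained by pruning that order, or to a confidence set of orders [Wang et al., 2023]. They give a reason to prefer such outputs.

Our results suggest three further questions. First, the strategy of Lemma 4.5 comes from the minimax theorem, and we have no efficient implementation of it. Can a polynomial-time strategy achieve $O(\log d)$ flips? Second, we have found the leading constant only as $\epsilon\to0$. Does $F(d,\epsilon)/\log d$ converge for each fixed $\epsilon$, and to what? Finally, truncated variation ignores small losses. If all the drops in the chance of orienting an edge correctly are added together, Theorem 4.2 shows that the worst-case total is at least of order $\log d$. Can it be kept that small?
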